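# The Limits of Robustness in Conditional Triple Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triple difference-in-differences designs with controls can be estimated with logit and linear working models, and existing guarantees cover eight combinations of correct models. We determine how far such guarantees can go when the covariates are bounded and of fixed dimension, and the specification errors are restricted only by a bounded set containing their values. Uniformly consistent estimation is possible exactly when this set fits one of fifteen patterns, one for each partition of the design's four cells. For every such set of errors, whether or not it fits a pattern, we find the minimax error up to a constant factor. Entropy balancing attains it without knowing the set.

---

Leventer (2025) shows that subtracting one covariate-adjusted difference-in-differences (DID) from another is generally biased in a triple difference-in-differences (TDID) design. That paper removes the bias by averaging both DIDs over one covariate distribution. It proposes a double-robust (DR) estimator, with logit and linear regressions as the suggested working models. The design has one target cell and three comparison cells. Ortiz-Villavicencio and Sant'Anna (2025) and Akbari et al. (2025) show that it suffices to model correctly, for each comparison cell, either its outcome regression or its odds against the target cell. This gives eight routes to consistency. We ask how many routes there can be, and how accurate an estimator can be when none holds exactly.

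To cover all routes at once, we work with the errors of the working models. At each covariate value there are six: three in the log odds and three in the outcome regressions. A claim about specification says that this vector always lies in some set $S$. The set may declare models to be correct, bound their errors, or tie errors together nonlinearly. We take $S$ and the covariates to be bounded, fix the number of covariates, and impose no smoothness on the errors.

Our first result is a lower bound. No estimator, even one designed for $S$, has worst-case error below half of an explicit number $\Gamma(S)$, at any sample size. This number is zero exactly when $S$ fits one of fifteen patterns. Each pattern splits the four cells into blocks. The logit must be correct within each block, and one signed sum of outcome regressions must be linear for each block that excludes the target cell.

Our second result is a matching upper bound. Entropy balancing of each comparison cell to the target cell has worst-case error of order $\Gamma(S)+n^{-1/2}$, simultaneously for all $S$. It is therefore root-$n$ consistent under all fifteen patterns, and knowing $S$ can improve its worst-case error by at most a constant factor. The DR estimator fitted by maximum likelihood and least squares lacks this property: it can be inconsistent under each of the seven additional patterns.

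For a concrete case, take the bicycle program studied by Muralidharan and Prakash (2017), with states as groups and girls as the eligible units. A logit for gender within each state is plausible. Models for the state a household lives in, or for enrollment trends, are harder to defend, and without them none of the eight routes applies. One of the additional patterns requires only the two within-state logits and a linear gender gap in trends in the comparison state.

The estimator itself is not new. It is due to Hainmueller (2012) and is closely related to the tilting method of Graham et al. (2012). Zhao and Percival (2017) prove its double robustness, and Sant'Anna and Zhao (2020) use such weights for DID. Some of the additional patterns also have antecedents. Vansteelandt et al. (2008) use analogues of the first two rows of Table 1 for a parametric interaction. Chen et al. (2023) pair a logistic treatment model with a linear effect when transporting effects by entropy balancing. The mixture in our lower bound follows Robins and Ritov (1997). Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) prove product-form lower bounds when each nuisance function has its own error bound. Our contributions are the complete list of patterns, the minimax error for arbitrary joint restrictions on the errors' values, and the optimality of one estimator for all of them.

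Section 1 fixes notation, Section 2 states the two theorems, and Section 3 treats the estimator. Section 4 applies the results to approximately correct models, and Section 5 closes with remarks.

## 1 Notation and Setup

We observe $n$ independent copies of $(Y_1,Y_2,G,E,X)$. Here $G\in\{a,b\}$ is the group, $E\in\{2,\infty\}$ is the period in which the unit becomes eligible for treatment, and $X\in\mathbb R^d$, $d\ge1$, holds the covariates. Write $\Delta Y=Y_2-Y_1$ and $Z=(1,X^\top)^\top$.

Number the cells by $J=0,1,2,3$ for $(G,E)=(a,2),(a,\infty),(b,2),(b,\infty)$, and let $1_j$ be the indicator of $J=j$. Define

$$p_j(x)=P(J=j\mid X=x),\qquad m_j(x)=\mathbb E[\Delta Y\mid J=j,X=x],\qquad (s_1,s_2,s_3)=(-1,-1,1).$$

Cell 0 is the target cell. Let $\pi_0=P(J=0)$, and let $F$ be the distribution of $X$ in that cell. Sums over $j$ run from 1 to 3 unless stated otherwise.

Fix a number $M\ge d+2$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $M$ and may change between occurrences.

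## 2 Robustness

Proofs are collected in Appendix A. Appendix B works through a numerical example.

### 2.1 Estimand

Our target is

$$\tau=\mathbb E_F\Big[m_0(X)+\sum_j s_jm_j(X)\Big].$$

Theorem 2 of Leventer (2025) gives its causal meaning. Assume no anticipation, overlap, and that the bias in conditional parallel trends, $\delta_{\mathrm{CPT}}(x)$, is the same in both groups. If only cell 0 is treated, $\tau$ is the average effect on the treated. If cells 0 and 2 are treated, $\tau$ is the difference between their conditional effects, averaged over $F$.

These causal assumptions do not restrict the observed data beyond overlap. Given any observed law, let $\tau(x)=m_0(x)+\sum_js_jm_j(x)$ and set

$$Y_1(0)=Y_1(1)=Y_1,\qquad Y_2(0)=Y_2-1_0\,\tau(X),\qquad Y_2(1)=Y_2(0)+1\{G=a\}\,\tau(X).$$

These potential outcomes reproduce the data under either assignment, and $\delta_{\mathrm{CPT}}=m_2-m_3$ in both groups. Lower bounds for $\tau$ therefore apply to both causal estimands.

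### 2.2 Specification Assumptions

**Assumption 1 (Regularity).** We have $|X|\le M$, $\operatorname{Var}_F(X)\succeq I/M$, $|m_0|\le M$, and $\operatorname{Var}(\Delta Y\mid J,X)\le 2M^2$.

Let $S$ be any nonempty subset of $[-M,M]^6$, with elements $(u,v)=(u_1,u_2,u_3,v_1,v_2,v_3)$. We always put $u_0=v_0=0$.

**Assumption 2 (Specification Errors Lie in $S$).** There are vectors $\gamma_j,\beta_j$ of length at most $2M$ and measurable functions $u_j,v_j$ such that, for $j=1,2,3$ and all $x$, with $z=(1,x^\top)^\top$,

$$\log\frac{p_j(x)}{p_0(x)}=\gamma_j^\top z+u_j(x),\qquad m_j(x)=\beta_j^\top z+v_j(x),\qquad (u(x),v(x))\in S.$$

The coefficients are unknown. The restriction $u=0$ says that the multinomial logit is correct, and $v=0$ says that the three outcome regressions are linear. Together, the two assumptions imply strict overlap.

Let $\mathcal P(S)$ be the set of laws satisfying both assumptions. The minimax error is

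$$R_n(S)=\inf_{\widetilde\tau}\ \sup_{P\in\mathcal P(S)}\mathbb E_P|\widetilde\tau-\tau(P)|,$$

where the infimum is over all estimators, including those that use $S$.

### 2.3 Robustness Results

For a distribution $\nu$ of $(u,v)$ with bounded support, define

$$\operatorname{bias}(\nu)=\sum_j s_j\left(\frac{\mathbb E_\nu[e^{u_j}v_j]}{\mathbb E_\nu[e^{u_j}]}-\mathbb E_\nu[v_j]\right),\qquad \Gamma(S)=\sup_\nu|\operatorname{bias}(\nu)|.$$

The supremum is over finitely supported distributions on $S$. To interpret it, suppose that covariates matter only through the errors, and that the errors have distribution $\nu$ in cell 0. Then $\operatorname{bias}(\nu)$ is the bias of the TDID without controls.

For a partition $\Pi$ of $\{0,1,2,3\}$, the *pattern* $V_\Pi$ is the subspace of $\mathbb R^6$ on which

$$u_j=u_k\ \text{ whenever $j$ and $k$ share a block},\qquad \sum_{j\in B}s_jv_j=0\ \text{ for each block $B$ with } 0\notin B.$$

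There are fifteen partitions. Their subspaces are distinct and three-dimensional, so no pattern implies another.

**Theorem 1.** *Let $S\subseteq[-M,M]^6$ be nonempty.*

*(i) For every $n\ge1$,*

$$R_n(S)\ge\max\left\{\frac{\Gamma(S)}2,\ \frac1{4\sqrt n}\right\}.$$

*The bound remains true if $F$ is known and equal to any atomless distribution allowed by Assumption 1.*

*(ii) $\Gamma(S)=0$ if and only if $S$ is contained in a translate of $V_\Pi$ for some partition $\Pi$.*

Translations appear because the intercepts absorb constant errors. The eight known routes are the partitions in which every block that excludes cell 0 is a singleton. Table 1 lists the other seven.

**Table 1: The Seven Additional Patterns**

| Partition | Logit is correct among cells | Linear in $x$ |
|---|---|---|
| {0,1}, {2,3} | {0,1} and {2,3} | $m_2-m_3$ |
| {0,2}, {1,3} | {0,2} and {1,3} | $m_1-m_3$ |
| {0,3}, {1,2} | {0,3} and {1,2} | $m_1+m_2$ |
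| {0}, {1}, {2,3} | {2,3} | $m_1$ and $m_2-m_3$ |
| {0}, {2}, {1,3} | {1,3} | $m_2$ and $m_1-m_3$ |
| {0}, {3}, {1,2} | {1,2} | $m_3$ and $m_1+m_2$ |
| {0}, {1,2,3} | {1,2,3} | $m_1+m_2-m_3$ |

When only cell 0 is treated, the function in the first row is $\delta_{\mathrm{CPT}}$, and the function in the last row is the counterfactual trend of the treated.

Theorem 1 leaves open whether its bound can be reached, and whether different sets call for different estimators. The second theorem settles both questions.

**Theorem 2.** *Let $\widehat\tau$ be the entropy balancing estimator (2) below, which uses neither $S$ nor $M$. For every nonempty $S\subseteq[-M,M]^6$ and every $n\ge 1$,*

$$\sup_{P\in\mathcal P(S)}\mathbb E_P|\widehat\tau-\tau(P)|\le C\big(\Gamma(S)+n^{-1/2}\big),$$

*where $C$ depends only on $d$ and $M$.*

Hence $R_n(S)\asymp\Gamma(S)+n^{-1/2}$, with constants that do not depend on $S$ or $n$. In particular, $S$ may change with $n$, and it need not be convex or symmetric. For fixed $S$, if any estimator is uniformly consistent over $\mathcal P(S)$, then $S$ fits one of the fifteen patterns and $\widehat\tau$ is uniformly root-$n$ consistent.

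## 3 Estimation

Let $\mathbb E_n$ denote the sample mean. For each comparison cell, let $\widehat\lambda_j$ minimize the convex function $\mathbb E_n[1_je^{\lambda^\top Z}-1_0\lambda^\top Z]$. The first-order condition is the balance equation

$$\mathbb E_n\big[1_je^{\widehat\lambda_j^\top Z}Z\big]=\mathbb E_n[1_0Z].\tag{1}$$

The estimator is

$$\widehat\tau=\frac{1}{\mathbb E_n[1_0]}\,\mathbb E_n\Big[\Big(1_0+\sum_js_j1_je^{\widehat\lambda_j^\top Z}\Big)\Delta Y\Big].\tag{2}$$

We set $\widehat\tau=0$ if cell 0 is empty or some minimizer fails to exist uniquely. Let $\lambda_j$ and $\tau^*$ be the population versions, obtained by replacing $\mathbb E_n$ with $\mathbb E$.

It is easy to see why the exact patterns are covered. If the logit between cells $j$ and $k$ is correct, their covariate distributions generate the same exponential family. Only one member of that family has the covariate mean of cell 0. Balancing therefore gives the two cells the same covariate distribution, even when it differs from $F$. Outcome errors that cancel within a block then cancel in $\tau^*$.

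Theorem 2 needs more. The weights depend nonlinearly on the whole function $u_j$, and we must show that they preserve every approximate cancellation that makes $\Gamma(S)$ small. For a probability density $w$ with respect to $F$, let $\nu_w$ be the distribution of $(u(X),v(X))$ when $X$ is drawn from $w\,dF$.

**Lemma 1.** *Under Assumptions 1 and 2, each $\lambda_j$ exists uniquely, $|\lambda_j|\le C$, and*

$$|\tau^*-\tau|\le C\sup_{1/2\le w\le3/2}|\operatorname{bias}(\nu_w)|\le C\,\Gamma(S).$$

The proof uses the fact that the balancing weights of all three cells are derivatives of one functional.

For inference, let $\mu_j(X)$ be the population least squares fit of $\Delta Y$ on $Z$ in cell $j$, with weights $e^{\lambda_j^\top Z}$. Define

$$\eta=\frac1{\pi_0}\Big\{1_0\Big(\Delta Y+\sum_js_j\mu_j(X)-\tau^*\Big)+\sum_js_j1_je^{\lambda_j^\top Z}\big(\Delta Y-\mu_j(X)\big)\Big\},$$

and let $\widehat\eta$ be its sample analogue.

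**Lemma 2.** *Under Assumptions 1 and 2, $\mathbb E|\widehat\tau-\tau^*|\le Cn^{-1/2}$. For each fixed law, $\sqrt n(\widehat\tau-\tau^*)\to N(0,\mathbb E[\eta^2])$ in distribution, and $\mathbb E_n[\widehat\eta^2]\to\mathbb E[\eta^2]$ in probability.*

Lemma 2 is a standard calculation, as in Sant'Anna and Zhao (2020). The function $\eta$ is the centered DR score of Leventer (2025), and by (1), $\widehat\tau$ is that paper's estimator evaluated at these particular fits. Only the way the working models are fitted has to change. The standard error $(\mathbb E_n[\widehat\eta^2]/n)^{1/2}$ is then valid under all fifteen patterns.

## 4 Application to Approximately Correct Models

Suppose that each of the six pairwise logits has its own tolerance $\varepsilon_{jk}\in[0,M]$, and that the outcome errors lie in a nonempty set $W\subseteq[-M,M]^3$:

$$S=\{(u,v):\ |u_j-u_k|\le\varepsilon_{jk}\text{ for }0\le j<k\le3,\ \ v\in W\}.$$

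For $B\subseteq\{1,2,3\}$, put $v_B=\sum_{j\in B}s_jv_j$ and $\kappa_B=\frac12(\sup_Wv_B-\inf_Wv_B)$. For a spanning tree $T$ on the four cells and an edge $jk$ of $T$, let $B(T,jk)$ be the set of cells separated from cell 0 when that edge is removed.

**Corollary 1.** *For this $S$, let*

$$L=\min_T\sum_{jk\in T}\varepsilon_{jk}\,\kappa_{B(T,jk)}.$$

*Then $\frac{\tanh M}{3M}L\le\Gamma(S)\le L$. Hence $R_n(S)\asymp L+n^{-1/2}$, and $\widehat\tau$ attains this rate.*

The star centered at cell 0 gives the familiar sum of three products, which underlies the rate conditions of Akbari et al. (2025). It is one of sixteen trees. The tree with edges $01$, $02$ and $23$ gives instead

$$\varepsilon_{01}\kappa_{\{1\}}+\varepsilon_{23}\kappa_{\{3\}}+\varepsilon_{02}\kappa_{\{2,3\}}.$$

The first two terms are the usual remainders of the two DIDs. The third multiplies the error in reweighting across groups by the nonlinearity of $m_2-m_3$. This sum can be zero while the star's sum is of order one. Entropy balancing attains the order of the best tree without selecting it.

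## 5 Conclusion

For logit and linear working models with bounded, pointwise restrictions on their errors, conditional TDID admits fifteen routes to uniform consistency and no others. The minimax error is of order $\Gamma(S)+n^{-1/2}$, and one estimator attains it for every $S$. Four remarks describe the reach of these results.

**Remark 1 (Scope of the lower bound).** The bound uses errors that oscillate in a continuous covariate, and it concerns uniform accuracy. It does not rule out pointwise consistency. Nor does it rule out gains from smoothness, which nonparametric methods such as matching (Liu, 2026) can exploit. We have not optimized the dependence of $C$ on $d$ and $M$.

**Remark 2 (More cells).** The proofs of both theorems apply to the observed-data estimand with any fixed number of cells and signs $s_j=\pm1$. Only the constants and the number of interpolation nodes change. The number of patterns is then the number of partitions of the cells, a Bell number. Panel DID has two cells, so double robustness is already the limit there. TDID with repeated cross-sections and compositional changes has eight cells. It has 4,140 patterns, of which the cell-by-cell condition of Akbari et al. (2025) covers 128.

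**Remark 3 (Mean-square errors).** The upper bound in Corollary 1 also holds in mean square:

$$|\tau^*-\tau|\le C\min_T\sum_{jk\in T}\|u_j-u_k\|_{L^2(F)}\,\|v_{B(T,jk)}\|_{L^2(F)}.$$

To see this, apply (8) below to $\nu_w$ in Lemma 1. Each covariance there is taken under a covariate distribution with density at most $C$ with respect to $F$, so the Cauchy–Schwarz inequality gives the claim.

**Remark 4 (Third-order bias).** Suppose that the conditional log odds ratio between $G$ and $E$ is linear, and that the comparison cells share one outcome error. Thus $S$ is given by $u_3=u_1+u_2$ and $v_1=v_2=v_3$, with $|u_1|\le\varepsilon_1$, $|u_2|\le\varepsilon_2$ and $|v_1|\le\kappa$, where $\varepsilon_1+\varepsilon_2\le M$ and $\kappa\le M$. Then

$$\kappa\tanh\varepsilon_1\tanh\varepsilon_2\le\Gamma(S)\le2\kappa\varepsilon_1\varepsilon_2.$$

Indeed, let $f(\theta_1,\theta_2)$ be the mean of $v_1$ after tilting $\nu$ by $e^{\theta_1u_1+\theta_2u_2}$. Then $\operatorname{bias}(\nu)=\int_{[0,1]^2}\partial_1\partial_2f$, and the integrand is the joint central moment of $u_1,u_2,v_1$. For the lower bound, take $u_i=\varepsilon_i\sigma_i$ and $v_1=\kappa\sigma_1\sigma_2$ with independent fair signs $\sigma_1,\sigma_2$. Triply robust scores have been designed for related settings (Vansteelandt et al., 2008; "Any-One Robust," 2026). Entropy balancing reaches third-order bias here with no modification.

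## Appendix A: Proofs

We repeatedly use the fact that $\operatorname{bias}(\nu)$ does not change when a constant vector is added to $(u,v)$. The lemmas come first.

### Proof of Lemma 1

The quantity $\operatorname{bias}(\nu)$ is a continuous function of the mean of $(e^{u_j},e^{u_j}v_j,v_j)_{j\le3}$. Under $\nu_w$, this mean lies in the closed convex hull of the values that the vector takes on $S$. Therefore

$$\Gamma_P:=\sup_{1/2\le w\le3/2}|\operatorname{bias}(\nu_w)|\le\Gamma(S).$$

It remains to bound $|\lambda_j|$ and to show that $|\tau^*-\tau|\le C\Gamma_P$.

*Step 1: The balancing functional.* Let $\mathcal R$ be the convex set of measurable functions with $e^{-3M}\le r\le e^{3M}$, under the supremum norm. For $r\in\mathcal R$, define

$$\Phi(r)=\min_{t\in\mathbb R^{d+1}}\mathbb E_F\big[re^{t^\top Z}-t^\top Z\big].$$

Assumption 1 gives $|Z|\le C$ and $\mathbb E_F[ZZ^\top]\succeq cI$, so $\mathbb E_F|t^\top Z|\ge c|t|$. Since $e^{-3M}e^y-y\ge|y|-C$ for all real $y$, the objective is at least $c|t|-C$. It is strictly convex and at most $C$ at zero. It thus has a unique minimizer $t(r)$, with $|t(r)|\le C$, characterized by

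$$\mathbb E_F\big[re^{t(r)^\top Z}Z\big]=\mathbb E_F[Z].\tag{3}$$

The matrix $H=\mathbb E_F[re^{t(r)^\top Z}ZZ^\top]$ has eigenvalues in $[c,C]$. By the implicit function theorem, $t$ and $\Phi$ are smooth in the interior of $\mathcal R$. Writing $\partial$ for the derivative in $r$,

$$\partial\Phi(r)[h]=\mathbb E_F\big[he^{t(r)^\top Z}\big],\qquad \partial t(r)[h]=-H^{-1}\mathbb E_F\big[he^{t(r)^\top Z}Z\big].$$

For a monomial $Z^\alpha$, let $\ell_\alpha(h)=\mathbb E_F[he^{t(r)^\top Z}Z^\alpha]$. We claim that $\partial^k\Phi(r)[h_1,\dots,h_k]$ is a finite sum of terms $Q\prod_{i=1}^k\ell_{\alpha_i}(h_i)$. Each $Q$ is a fixed polynomial in the entries of $H^{-1}$ and in finitely many moments $\ell_\alpha(r)$.

This holds for $k=1$. Now differentiate in a new direction $h$. The derivative of $\ell_\alpha(h_i)$ is $\mathbb E_F[h_ie^{t(r)^\top Z}Z^\alpha Z^\top]\,\partial t(r)[h]$. The derivative of $\ell_\alpha(r)$ has the same form, plus $\ell_\alpha(h)$. Finally, $\partial H^{-1}=-H^{-1}(\partial H)H^{-1}$, and the entries of $H$ are moments. Each operation preserves the stated form and adds exactly one factor that is linear in $h$, which proves the claim.

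Consequently, for $1\le k\le8$, the derivative $\partial^k\Phi(r)[h_1,\dots,h_k]$ is a sum of at most $C$ terms

$$Q\prod_{i=1}^k\mathbb E_F[\phi_ih_i],\qquad |Q|\le C,\quad|\phi_i|\le1,\tag{4}$$

where $Q$ and the functions $\phi_i$ depend on $r$ but not on the directions.

*Step 2: The bias as a derivative.* Put

$$r_j=\frac{e^{u_j}}{\mathbb E_F[e^{u_j}]},\qquad \bar v_j=\mathbb E_F[r_jv_j],\qquad y_j=r_j(v_j-\bar v_j).$$

Then $e^{-2M}\le r_j\le e^{2M}$, $\mathbb E_F[r_j]=1$ and $\mathbb E_F[y_j]=0$. For a differentiable functional $f$, define

$$\Lambda f=\sum_js_j\,\partial f(r_j)[y_j].$$

Assumption 2 gives $P(J=j,X\in dx)=\pi_0e^{\gamma_j^\top z+u_j(x)}F(dx)$. Comparing the population version of (1) with (3), we find that $\lambda_j$ exists uniquely and satisfies

$$\lambda_j^\top Z=t(r_j)^\top Z-\gamma_j^\top Z-\log\mathbb E_F[e^{u_j}].$$

In particular $|\lambda_j|\le C$. By (3), the linear part of $m_j$ cancels from $\tau^*-\tau$, and $\mathbb E_F[r_je^{t(r_j)^\top Z}]=1$. Hence

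$$\tau^*-\tau=\sum_js_j\,\mathbb E_F\big[(r_je^{t(r_j)^\top Z}-1)v_j\big]=\Lambda\Phi+\operatorname{bias}(\nu_1).\tag{5}$$

Here $\nu_1$ corresponds to $w\equiv1$, so the last term is at most $\Gamma_P$ in absolute value.

*Step 3: Products of linear functionals.* We show that

$$|\Lambda f|\le C\Gamma_P\quad\text{for }f(r)=\prod_{i=1}^k\mathbb E_F[\phi_i(r-1)],\quad 2\le k\le7,\quad|\phi_i|\le1.\tag{6}$$

Let $A_{ij}=\mathbb E_F[\phi_i(r_j-1)]$ and $N_{ij}=\mathbb E_F[\phi_iy_j]$, so that

$$\Lambda f=\sum_js_j\sum_{i=1}^kN_{ij}\prod_{l\ne i}A_{lj}.$$

For $\theta\in[-\frac1{4k},\frac1{4k}]^k$, the function $w_\theta=1+\sum_i\theta_i(\phi_i-\mathbb E_F\phi_i)$ is a density with values in $[1/2,3/2]$. Thus $g(\theta)=\operatorname{bias}(\nu_{w_\theta})$ satisfies $|g|\le\Gamma_P$ on this cube. By translation invariance,

$$g(\theta)=\sum_js_j\frac{\sum_i\theta_iN_{ij}}{1+\sum_i\theta_iA_{ij}}-\sum_js_j\,\mathbb E_F[w_\theta(v_j-\bar v_j)].$$

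The second sum is affine in $\theta$. Expanding the first as a geometric series shows that the Taylor coefficient of $\theta_1\cdots\theta_k$ in $g$ is $(-1)^{k-1}(k-1)!\,\Lambda f$.

Let $q(\theta)$ be the product of the three denominators. Each equals $\mathbb E_F[w_\theta r_j]\in[1/2,3/2]$. So $qg$ is a polynomial of degree at most four, bounded by $(3/2)^3\Gamma_P$ on the cube. All norms on this finite-dimensional space of polynomials are equivalent, so its coefficients are at most $C\Gamma_P$ in absolute value. Since $|A_{ij}|\le2$, the Taylor coefficients of $1/q$ up to order $k$ are bounded by $C$. Writing $g=(qg)/q$ proves (6).

*Step 4: Interpolation.* We replace $\Phi$ by a polynomial with the same derivatives at $r_1,r_2,r_3$. This is the interpolant of Kergin (1980), in the integral form of Micchelli (1980). We derive the formula that we need.

For points $\rho_0,\dots,\rho_k$ and a functional $f$, write

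$$[\rho_0,\dots,\rho_k]f=\int f\Big(\sum_{i=0}^k\theta_i\rho_i\Big)\,d\theta_1\cdots d\theta_k,$$

where the integral is over $\theta_i\ge0$ with $\sum_{i=0}^k\theta_i=1$, and $[\rho_0]f=f(\rho_0)$. The fundamental theorem of calculus gives

$$f(\rho+\theta_kr)-f(\rho+\theta_k\rho_k)=\int_0^{\theta_k}\partial f\big(\rho+(\theta_k-\sigma)\rho_k+\sigma r\big)[r-\rho_k]\,d\sigma.$$

Take $\rho=\sum_{i<k}\theta_i\rho_i$ and integrate over the simplex:

$$[\rho_0,\dots,\rho_{k-1},r]f=[\rho_0,\dots,\rho_k]f+[\rho_0,\dots,\rho_k,r]\big(\partial f(\cdot)[r-\rho_k]\big).$$

Choose $(\rho_0,\dots,\rho_7)=(1,1,r_1,r_1,r_2,r_2,r_3,r_3)$. Starting from $f=\Phi$, apply this identity successively for $k=0,\dots,7$. The result is

$$\Phi(r)=\sum_{k=0}^7\Phi_k(r)+\Psi(r),\tag{7}$$

where

$$\Phi_k(r)=[\rho_0,\dots,\rho_k]\big(\partial^k\Phi(\cdot)[r-\rho_0,\dots,r-\rho_{k-1}]\big),$$

$$\Psi(r)=[\rho_0,\dots,\rho_7,r]\big(\partial^8\Phi(\cdot)[r-\rho_0,\dots,r-\rho_7]\big).$$

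Each $r_j$ occurs twice among the nodes. By (4), $\Psi(r)=O(\|r-r_j\|_\infty^2)$ near $r_j$, so $\Lambda\Psi=0$.

The term $\Phi_0$ is constant. Since $t(1)=0$, we have $\Phi_1(r)=\mathbb E_F[r-1]$, and so $\Lambda\Phi_1=\sum_js_j\mathbb E_F[y_j]=0$.

For $2\le k\le7$, fix a point of the simplex that defines $\Phi_k$. By (4), the integrand is a bounded combination of products $\prod_{i=0}^{k-1}\mathbb E_F[\phi_i(r-\rho_i)]$, whose coefficients and functions $\phi_i$ do not depend on $r$. Substitute $r-\rho_i=(r-1)-(\rho_i-1)$ and expand. Because $\rho_0=\rho_1=1$, every resulting product has degree between two and seven in $r-1$, and so (6) applies to it. The integrand is a polynomial along each line $r_j+\sigma y_j$, with coefficients continuous on the simplex, so $\Lambda$ passes under the integral. Hence $|\Lambda\Phi_k|\le C\Gamma_P$.

Now (7) gives $|\Lambda\Phi|\le C\Gamma_P$, and (5) completes the proof. ∎

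### Proof of Lemma 2

The assumptions imply $\pi_0\ge c$, $\mathbb E[1_jZZ^\top]\succeq cI$ and $\mathbb E[(\Delta Y)^2\mid J,X]\le C$. With Lemma 1 they also give $|\tau^*|\le C$. Let

$$\xi=|\mathbb E_n1_0-\pi_0|+\sum_j\Big(\big|\mathbb E_n[(1_je^{\lambda_j^\top Z}-1_0)Z]\big|+\big\|(\mathbb E_n-\mathbb E)[1_jZZ^\top]\big\|\Big).$$

Each term is the norm of an average of bounded, centered variables, so $\mathbb E\xi^2\le C/n$.

Let $\mathcal A=\{\xi\le c_0\}$ for a sufficiently small $c_0$ that depends only on $d$ and $M$. On $\mathcal A$ we have $\mathbb E_n1_0\ge\pi_0/2$. Also, the $j$th sample objective has Hessian at least $cI$ on the unit ball around $\lambda_j$, and gradient of length at most $\xi$ at its center. By convexity, it has a unique minimizer, and $|\widehat\lambda_j-\lambda_j|\le C\xi$. Thus, on $\mathcal A$,

$$|\widehat\tau-\tau^*|\le C\Big|\mathbb E_n\Big[1_0(\Delta Y-\tau^*)+\sum_js_j1_je^{\lambda_j^\top Z}\Delta Y\Big]\Big|+C\xi\,\mathbb E_n|\Delta Y|.$$

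The first average is centered, so both terms have expectation at most $Cn^{-1/2}$.

The event $\mathcal A$ depends only on $(J_i,X_i)_{i\le n}$, and its complement has probability at most $C/n$. Given these variables, $\widehat\tau$ is either zero or a signed sum of four weighted averages of outcomes. By (1), the weights in each average are nonnegative and sum to one. The conditional mean of $|\widehat\tau|$ is therefore at most $C$, and the complement of $\mathcal A$ contributes at most $C/n$. This proves the first claim.

Let $\eta(\lambda)$ denote $\eta$ as a function of the coefficients in its exponential weights, with $\mu_j$ and $\tau^*$ held fixed. Since each $\mu_j$ is linear in $Z$, equation (1) gives, on $\mathcal A$,

$$\frac{\mathbb E_n1_0}{\pi_0}(\widehat\tau-\tau^*)=\mathbb E_n[\eta(\widehat\lambda)].$$

At the population coefficients, $\eta$ has mean zero. Its derivative in each $\lambda_j$ also has mean zero, by the normal equations that define $\mu_j$. A second-order expansion gives $\mathbb E_n[\eta(\widehat\lambda)]=\mathbb E_n[\eta]+O_p(n^{-1})$, and the central limit theorem applies.

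Finally, all the estimated coefficients are consistent, and $\eta$ is locally Lipschitz in them with constant $C(1+|\Delta Y|)$. So $\mathbb E_n[(\widehat\eta-\eta)^2]\to0$ in probability, and the law of large numbers gives the last claim. ∎

### Proof of Theorem 1

*Part (i).* Fix an atomless $F$ allowed by Assumption 1. The uniform distribution on the ball of radius $M$ is one choice. Fix also a finitely supported $\nu$ on $S$.

Choose a measurable map $U$ into $[0,1)$ such that $U(X)$ is uniform under $F$. Choose a step function $\zeta:\mathbb R\to S$ of period one whose distribution over a period is $\nu$. For an integer $K$ and $\omega=(\omega_0,\dots,\omega_{K-1})\in[0,1)^K$, set

$$(u^\omega(x),v^\omega(x))=\zeta\big(KU(x)+\omega_{\lfloor KU(x)\rfloor}\big).$$

For every fixed $\omega$, this vector has distribution exactly $\nu$ under $F$.

Let $\varphi$ be the standard normal density, and put $\pi_0=(\sum_{j=0}^3\mathbb E_\nu e^{u_j})^{-1}$. Take $Y_1=0$. Define laws $P_\omega$ and $\bar P$ of $(J,X,\Delta Y)$ by the densities

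$$f_\omega(j,x,y)=\pi_0e^{u_j^\omega(x)}\varphi\big(y-v_j^\omega(x)\big),\qquad \bar f(j,x,y)=\pi_0\,\mathbb E_\nu\big[e^{u_j}\varphi(y-v_j)\big],$$

with respect to the product of counting measure, $F$, and Lebesgue measure. Under all these laws, $X$ has distribution $F$ in cell 0.

Each $P_\omega$ belongs to $\mathcal P(S)$, with $\gamma_j=\beta_j=0$. Under $\bar P$, the log odds and the regressions are the constants

$$\log\mathbb E_\nu[e^{u_j}]\qquad\text{and}\qquad \mathbb E_\nu[e^{u_j}v_j]\big/\mathbb E_\nu[e^{u_j}],$$

which lie in $[-M,M]$. Assumption 2 therefore holds with any fixed point of $S$ as the error and with intercepts of size at most $2M$. The conditional variances are at most $1+M^2\le 2M^2$. Hence $\bar P\in\mathcal P(S)$ as well. Moreover,

$$\tau(\bar P)-\tau(P_\omega)=\operatorname{bias}(\nu)\qquad\text{for every }\omega.$$

Now draw $\omega$ uniformly. Let $\mathcal D$ be the set of samples in which the labels $\lfloor KU(X_i)\rfloor$ are all distinct. For a sample in $\mathcal D$, the error vectors at $X_1,\dots,X_n$ are independent draws from $\nu$. So the mixture density $\mathbb E_\omega\prod_if_\omega$ equals $\prod_i\bar f$ on $\mathcal D$. Also $\bar P^n(\mathcal D)\ge1-n^2/K$. By the triangle inequality on $\mathcal D$, every estimator satisfies

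$$\mathbb E_\omega\mathbb E_{P_\omega}|\widetilde\tau-\tau(P_\omega)|+\mathbb E_{\bar P}|\widetilde\tau-\tau(\bar P)|\ge|\operatorname{bias}(\nu)|\,(1-n^2/K).$$

Letting $K\to\infty$ and taking the supremum over $\nu$ gives $R_n(S)\ge\Gamma(S)/2$. The same comparison shows that the worst-case probability of an error of at least $|\operatorname{bias}(\nu)|/2$ is at least $1/2$. So $\Gamma(S)>0$ also rules out uniform consistency in probability.

For the second bound, take a constant error in $S$, coefficients $\gamma_j=\beta_j=0$, and normal outcomes with unit variance. Compare $m_0=0$ with $m_0=n^{-1/2}$. The two sample laws have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Their targets differ by $n^{-1/2}$, so the two expected errors sum to at least $n^{-1/2}/2$.

*Part (ii).* Suppose that $\nu$ is supported on $V_\Pi$. Cells in the block of cell 0 have $u_j=0$ and contribute nothing to $\operatorname{bias}(\nu)$. In any other block $B$, the cells share one $u_j$ and $\sum_{j\in B}s_jv_j=0$, so their contributions sum to zero. With translation invariance, this proves sufficiency.

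Conversely, suppose that $\Gamma(S)=0$, and translate $S$ so that it contains the origin. Let $\mathcal H$ be the convex hull of

$$\big\{(e^{u_j},e^{u_j}v_j)_{j\le3}:(u,v)\in S\big\}.$$

Any point $(r_j,y_j)_{j\le3}$ of $\mathcal H$ is the mean of this vector under some finitely supported $\nu$ on $S$. For $t\in(0,1]$, mix $\nu$, with weight $t$, and the point mass at the origin, with weight $1-t$. This mixture has zero bias. Dividing by $t$ gives

$$\sum_j\frac{s_jy_j}{1+t(r_j-1)}=\sum_js_j\,\mathbb E_\nu[v_j]\qquad\text{for all }t\in(0,1].$$

The functions $t\mapsto1/(1+t(\rho-1))$, for distinct $\rho>0$, are linearly independent. The one with $\rho=1$ is constant, and the others have distinct poles. It follows that

$$\sum_{j:\,r_j=\rho}s_jy_j=0\qquad\text{for each }\rho\ne1.$$

Set $r_0=1$ and partition the cells by the value of $r_j$. The point then lies in one of the fifteen affine subspaces

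$$\mathcal H_\Pi=\Big\{(r,y):\ r_j\text{ is constant on each block of }\Pi,\ \ \sum_{j\in B}s_jy_j=0\text{ for each block }B\not\ni0\Big\}.$$

Thus finitely many affine subspaces cover the convex set $\mathcal H$. A nonempty convex set has positive Lebesgue measure within its affine hull, while proper affine subspaces of that hull have measure zero. So a single $\mathcal H_\Pi$ contains $\mathcal H$. Applying its equations to the points $(e^{u_j},e^{u_j}v_j)_{j\le3}$ gives $S\subseteq V_\Pi$. ∎

### Proof of Theorem 2

Add the bound on $|\tau^*-\tau|$ in Lemma 1 to the bound on $\mathbb E|\widehat\tau-\tau^*|$ in Lemma 2. ∎

### Proof of Corollary 1

Fix $\nu$ on $S$ and a tree $T$. Put $h_j=e^{u_j}/\mathbb E_\nu[e^{u_j}]$, so that $h_0=1$ and $\operatorname{bias}(\nu)=\sum_j\mathbb E_\nu[(h_j-h_0)s_jv_j]$. Telescope each difference along the path to cell 0. Labeling each edge so that $j$ is its endpoint farther from cell 0, we obtain

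$$\operatorname{bias}(\nu)=\sum_{jk\in T}\mathbb E_\nu\big[(h_j-h_k)v_{B(T,jk)}\big]=\sum_{jk\in T}\int_0^1\operatorname{Cov}_{jk,\theta}\big(u_j-u_k,\ v_{B(T,jk)}\big)\,d\theta.\tag{8}$$

The covariance is taken under $\nu$ tilted by $e^{u_k+\theta(u_j-u_k)}$. The two standard deviations are at most $\varepsilon_{jk}$ and $\kappa_{B(T,jk)}$, which gives $\Gamma(S)\le L$.

For the lower bound, let $T$ be a minimum spanning tree for the edge lengths $\varepsilon_{jk}$. Fix one of its edges, with length $\varepsilon$ and separated set $B$. Every pair with one cell in $B$ and one outside has tolerance at least $\varepsilon$, since otherwise an exchange would shorten $T$. Hence both vectors $u=\pm\varepsilon1_B$ are allowed, where $1_B$ is the indicator vector of $B$.

For $v^+,v^-\in W$, put mass $1/2$ on each of $(\varepsilon1_B,v^+)$ and $(-\varepsilon1_B,v^-)$. This distribution has bias $\frac12(v_B^+-v_B^-)\tanh\varepsilon$. Therefore

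$$\Gamma(S)\ge\kappa_B\tanh\varepsilon\ge\frac{\tanh M}{M}\,\varepsilon\,\kappa_B.$$

Averaging over the three edges of $T$ proves the lower bound. The statements about $R_n(S)$ and $\widehat\tau$ follow from Theorems 1 and 2. ∎

## Appendix B: An Example

Let $X\in\{-1,0,1\}$. The joint probabilities of cell and covariate are proportional to the masses below, listed in the order $x=-1,0,1$. Outcome changes equal $m_J(X)$ plus independent standard normal noise.

| Cell | Masses | $m_j(x)$ | Fitted masses |
|---|---|---|---|
| 0: $(a,2)$ | 10, 40, 10 | $0$ | 15, 30, 15 |
| 1: $(a,\infty)$ | 6, 24, 6 | $0$ | 9, 18, 9 |
| 2: $(b,2)$ | 8, 4, 8 | $x^2$ | 5, 10, 5 |
| 3: $(b,\infty)$ | 8, 8, 32 | $x^2$ | 3, 18, 27 |

Let treatment have no effect. Then conditional parallel trends holds in both groups, and $\tau=0$. The odds of eligibility are constant in group $a$ and equal $(1,1/2,1/4)$ in group $b$. Both within-group logits are therefore correct. Since $m_2-m_3=0$, the first pattern of Table 1 holds.

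### B.1 Entropy balancing

Cells 0, 1 and 2 already have covariate mean zero. Tilting cell 3 by $2^{-x}$ gives masses $(16,8,16)$, which have mean zero and are proportional to those of cell 2. Both reweighted outcome means equal $4/5$, so $\tau^*=0$.

### B.2 Maximum likelihood and least squares

The fitted masses in the table have log-linear ratios. They also match the true masses in their total at each $x$, and in the total and first moment of each cell. So they solve the population likelihood equations of the multinomial logit.

Three separate logits against cell 0 give the same odds. For cells 1 and 2 the slope is zero, because the covariate means agree. For cell 3, rows 0 and 3 of the table solve the binary likelihood equations on their own. The fitted odds $p_0/p_3$ are $(5,5/3,5/9)$.

In cell 2, the least squares fit is the constant $4/5$ and the fitted odds are constant. The DR estimate of $\mathbb E_F[m_2]$ therefore converges to $4/5$.

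In cell 3, the least squares fit is $(16+3x)/21$. The residuals multiplied by the masses are $\frac{64}{21}(1,-2,1)$. The DR estimate of $\mathbb E_F[m_3]$ converges to

$$\frac{16}{21}+\frac1{60}\cdot\frac{64}{21}\Big(5-\frac{10}3+\frac59\Big)=\frac{496}{567}.$$

The DR estimator of $\tau$ thus converges to

$$\frac{496}{567}-\frac45=\frac{212}{2835}\ne0.$$

If the weights are normalized within each cell, the divisor $60$ becomes $640/9$ and the limit is $2/35$.

The conventional difference of two DR DID estimators is consistent here, because both within-group logits are correct and both conditional DIDs are zero. With likelihood-based fits, correcting the conventional estimator can therefore introduce a bias that it did not have.

### B.3 The other six patterns

Every partition in Table 1 has a block $B$ that excludes cell 0 and contains two cells $j,k$. Give these cells the masses $(8,4,8)$ and $(8,8,32)$. Set $s_jm_j=-x^2$ and $s_km_k=x^2$, and let the other regressions be zero, so that $\tau=0$. Let $l$ be the remaining comparison cell.

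If $l\notin B$, give cells 0 and $l$ the masses $(10,40,10)$ and $(6,24,6)$. The calculation above is unchanged.

If $l\in B$, give cell $l$ the masses $(8,4,8)$. For separate logits, keep $(10,40,10)$ in cell 0. For the multinomial logit, use $(22,88,22)$ instead. Its fitted masses are then $(33,66,33)$ in cell 0, $(5,10,5)$ in cells $j$ and $l$, and $(3,18,27)$ in cell $k$.

In each case the pattern holds. The fitted odds for cells $j$ and $k$, divided by the total mass of cell 0, are the same as before. The DR estimator again converges to $212/2835$, or to $2/35$ with normalized weights, while entropy balancing is consistent by Theorems 1 and 2.
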